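# The Minimax Price of Switching Off the Noise in Policy Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Policy gradient* (PG) methods explore by perturbing actions or parameters, and the perturbation is usually removed at deployment. Under weak gradient domination of the perturbed objective, Montenegro et al. (2024) showed that this yields an $\epsilon$-optimal deterministic policy from $\widetilde O(\epsilon^{-7})$ trajectories in Lipschitz environments and $\widetilde O(\epsilon^{-5})$ in smooth ones. For Gaussian exploration, we lower these bounds to $\widetilde O(\epsilon^{-5})$ and $\widetilde O(\epsilon^{-7/2})$. Our algorithm selects the noise level itself, without knowing the regularity of the environment or the domination constants. We then prove that no learner can improve either exponent, even if domination holds at all noise levels at once. For parameter-based exploration in Lipschitz environments, the dependence on the horizon is optimal too.

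## 1. Introduction

PG methods need noise in order to learn, while many control applications accept only deterministic policies. The usual compromise is to learn with *action-based* (AB) or *parameter-based* (PB) noise of level $\sigma$ and to deploy the noiseless policy. A small $\sigma$ makes learning expensive. A large one makes the learned objective a poor proxy for the deployed one.

Montenegro, Mussi, Metelli, and Papini (2024), hereafter MMMP, quantified this trade-off under *weak gradient domination* (WGD) with constants $(\alpha,\beta)$. They left open how to choose $\sigma$ in practice. They also suggested that more advanced methods might reach the best deterministic policy with $\widetilde O(\epsilon^{-2})$ samples. That rate is known for *stochastic* policies (Fatkhullin et al., 2023; Cesani et al., 2026). For deterministic deployment, the best rate we know of is still $\widetilde O(\epsilon^{-5})$ (MMMP; Montenegro et al., 2025a).

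**Original Contributions.** We determine the optimal exponents of $\epsilon$ and $\alpha$ for this problem (Table 1).

- We sharpen the cost of deployment. In smooth environments it is quadratic in $\sigma$ for both kinds of exploration.
- We give a variance-reduced method that needs $\widetilde O(\alpha^3\sigma^{-3}\epsilon^{-2})$ trajectories at level $\sigma$, and a version that competes with the best level. WGD is required only at parameters at least as good as the initial one.
- We prove lower bounds with the same exponents of $\epsilon$, $\alpha$, and $\sigma$. They apply to arbitrary learners that observe entire trajectories, and they rule out the $\widetilde O(\epsilon^{-2})$ rate in this setting.

All proofs are in Appendix A.

## 2. Preliminaries

**Notation.** Norms are Euclidean or operator norms, and $\|X\|_{L^q}=(\mathbb E\|X\|^q)^{1/q}$. A map is *$L$-smooth* if it is $C^2$ with second derivative bounded by $L$. The letters $c,C$ denote positive universal constants, and $Z,Z_t$ denote independent standard Gaussian vectors. $O(\cdot)$ hides the reward bound and the constants of Section 3. $\widetilde O(\cdot)$ also hides polylogarithmic factors, including those in the failure probability.

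**Markov Decision Processes.** An MDP has actions in $\mathbb R^{d_{\mathcal A}}$, transition model $p$, rewards $|r(s,a)|\le R$, horizon $T$, and discount $\gamma\in[0,1]$. The effective horizon $H=\sum_{t<T}\gamma^t\le(1-\gamma)^{-1}$ is assumed finite. *Sample complexity* counts trajectories.

**Deterministic Policies.** For $\theta\in\mathbb R^{d_\Theta}$, the policy $\mu_\theta$ has expected return $J_{\mathrm D}(\theta)=\mathbb E\sum_{t<T}\gamma^tr(s_t,\mu_\theta(s_t))$. A star denotes the supremum over $\theta$.

**Gaussian Exploration.** PB exploration plays $\mu_{\theta+\sigma Z}$ for a whole trajectory. AB exploration plays $\mu_\theta(s_t)+\sigma Z_t$ at step $t$. In either case $J_\sigma(\theta)$ is the expected return, so $J_0=J_{\mathrm D}$. We treat both at once by setting
$$(d,\kappa)=(d_\Theta,\,2)\ \text{ for PB},\qquad (d,\kappa)=(d_{\mathcal A},\,7/2)\ \text{ for AB}.$$

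## 3. Fundamental Assumptions

We use the regularity conditions of MMMP. Each is required for all states $s,s'$.

**Assumption 3.1 (Lipschitz MDP).** The law $p(\cdot|s,a)$ has a positive density with respect to a measure that does not depend on $a$. The maps $\log p(s'|s,\cdot)$ and $r(s,\cdot)$ are $L_p$- and $L_r$-Lipschitz.

**Assumption 3.2 (Smooth MDP).** These maps are $L_{2,p}$- and $L_{2,r}$-smooth.

**Assumption 3.3 (Lipschitz policy).** The map $\theta\mapsto\mu_\theta(s)$ is $L_\mu$-Lipschitz.

**Assumption 3.4 (Smooth policy).** This map is $L_{2,\mu}$-smooth.

The *Lipschitz case* ($\nu=1$) consists of Assumptions 3.1 and 3.3, together with 3.4 for AB exploration. The *smooth case* ($\nu=2$) consists of all four. These are the cases in Table 1 of MMMP.

## 4. Deploying Deterministic Policies

Let $b(\sigma)=\sup_\theta|J_\sigma(\theta)-J_{\mathrm D}(\theta)|$. Every $\theta$ satisfies
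$$J_{\mathrm D}^*-J_{\mathrm D}(\theta)\le J_\sigma^*-J_\sigma(\theta)+2b(\sigma).\tag{1}$$
MMMP use $b(\sigma)=O(H^2\sigma\sqrt d)$ in all cases. This can be improved.

**Theorem 4.1 (Cost of deployment).** *In case $\nu\in\{1,2\}$, we have $b(\sigma)\le\Lambda(\sigma\sqrt d)^\nu$ for all $\sigma>0$. Here $\Lambda=O(H^2)$ for PB exploration with $\nu=2$, and $\Lambda=O(H^{3/2})$ in the other three cases.*

A smooth environment therefore tolerates noise of order $\sqrt\epsilon$, rather than $\epsilon$.

## 5. Global Convergence Analysis

We first analyze a generic objective, and then specialize to PB and AB exploration.

### 5.1 General Analysis

Let $J$ be differentiable and bounded, and let $\theta_0$ be the initial parameter.

**Assumption 5.1 (WGD above the initial value).** Whenever $J(\theta)\ge J(\theta_0)$,
$$J^*-J(\theta)\le\alpha\|\nabla J(\theta)\|+\beta .$$

MMMP impose this inequality at every $\theta$. Section 7 explains why the restriction matters.

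Given a budget $n$ and a failure probability $\delta$, put $q=\lceil2+\log(n^2/\delta)\rceil$.

**Assumption 5.2 (Estimators).** There are known $V,W>0$ such that, for any $\theta,\theta'$, one trajectory can produce either of the following random vectors:

- $G(\theta)$, with mean $\nabla J(\theta)$ and $\|G\|_{L^q}\le V$;
- $D(\theta,\theta')$, with mean $\nabla J(\theta')-\nabla J(\theta)$ and $\|D\|_{L^q}\le W\|\theta'-\theta\|$.

We combine the normalized recursive steps of SPIDER (Fang et al., 2018) with a decreasing threshold $g$.

> **Algorithm 1.** Set $\theta=\theta_0$, $g=V$, and $B=64q^2$. Repeat the following *epoch*.
>
> 1. Set $K=V/g$. Let $v$ be the average of $BK^2$ independent copies of $G(\theta)$.
> 2. Repeat $K$ times:
>    - *Test.* If $\|v\|<3g$, halve $g$ and end the epoch.
>    - *Step.* Otherwise set $\theta^-=\theta$ and $\theta\leftarrow\theta+\frac gW\frac v{\|v\|}$. Add to $v$ the average of $BK$ independent copies of $D(\theta^-,\theta)$.
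>
> When the next batch would exceed the budget $n$, return the current iterate $\widehat\theta$.

**Theorem 5.3.** *Under Assumptions 5.1 and 5.2, with probability at least $1-\delta$, every step of Algorithm 1 increases $J$, and*
$$J^*-J(\widehat\theta)\le\beta+300\,q\,\alpha\sqrt{V(V+\alpha W)/n}.$$

This is a last-iterate guarantee, and the algorithm uses neither $\alpha$ nor $\beta$.

### 5.2 Global Convergence with PB and AB Exploration

For $J=J_\sigma$, we take $G$ to be the PGPE or GPOMDP estimator. For $D$ we use the Hessian-aided correction of Shen et al. (2019). The resulting $V,W$ depend only on $q,R,H,d,\sigma$ and the policy class.

**Theorem 5.4 (Fixed level).** *Let $0<\sigma\le1$ and let $J_\sigma$ satisfy Assumption 5.1. For AB exploration, let Assumptions 3.3 and 3.4 hold too. Algorithm 1 achieves $J_\sigma^*-J_\sigma(\widehat\theta)\le\beta+\epsilon$ with probability at least $1-\delta$ from*
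$$n=\widetilde O\big(H^\kappa d\,(1+\alpha/\sigma)^3\epsilon^{-2}\big)$$
*trajectories. No regularity of the MDP is needed.*

The level can be selected from data at a logarithmic cost.

> **Algorithm 2.** Let $\mathcal G=\{1,\frac12,\frac14,\dots\}\cap[\frac1n,1]$ and $n'=\lfloor n/(2|\mathcal G|)\rfloor$. For each $\sigma\in\mathcal G$, run Algorithm 1 on $J_\sigma$ from $\theta_0$, with budget $n'$ and failure probability $\delta/(2|\mathcal G|)$. Evaluate each output on $n'$ trajectories without exploration noise. Return the one with the largest average return.

**Theorem 5.5 (Adaptive level).** *For AB exploration, let Assumptions 3.3 and 3.4 hold. With probability at least $1-\delta$, the output of Algorithm 2 has the following properties.*

*(i) For every $\sigma\in\mathcal G$ at which $J_\sigma$ satisfies Assumption 5.1, with constants $(\alpha_\sigma,\beta_\sigma)$,*
$$J_{\mathrm D}^*-J_{\mathrm D}(\widehat\theta)\le\beta_\sigma+2b(\sigma)+\widetilde O\Big(\sqrt{H^\kappa d\,(1+\alpha_\sigma/\sigma)^3/n}\Big).$$

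*(ii) In case $\nu\in\{1,2\}$, let $\epsilon\le\Lambda$, and let $\sigma_\epsilon$ be the largest power of $1/2$ with $\Lambda(\sigma_\epsilon\sqrt d)^\nu\le\epsilon/4$. Suppose $J_{\sigma_\epsilon}$ satisfies Assumption 5.1 with $\alpha\ge1$. Then $J_{\mathrm D}^*-J_{\mathrm D}(\widehat\theta)\le\beta+\epsilon$ with a budget*
$$n=\widetilde O\big(\alpha^3d^{5/2}H^\kappa\Lambda^{3/\nu}\,\epsilon^{-2-3/\nu}\big).$$

Since the gap never exceeds $2RH$, taking $\delta$ of order $\epsilon/(RH)$ gives the same rates in expectation.

| Setting | MMMP | This paper | Lower bound |
|---|---|---|---|
| PB, Lipschitz | $\alpha^4d^4H^{12}\epsilon^{-7}$ | $\alpha^3d^{5/2}H^{13/2}\epsilon^{-5}$ | $\alpha^3d^2H^{13/2}\epsilon^{-5}$ |
| AB, Lipschitz | $\alpha^4d^4H^{13}\epsilon^{-7}$ | $\alpha^3d^{5/2}H^{8}\epsilon^{-5}$ | $\alpha^3d^2H^{13/2}\epsilon^{-5}$ |
| PB, smooth | $\alpha^4d^2H^{9}\epsilon^{-5}$ | $\alpha^3d^{5/2}H^{5}\epsilon^{-7/2}$ | $\alpha^3d^2H^{17/4}\epsilon^{-7/2}$ |
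| AB, smooth | $\alpha^4d^2H^{10}\epsilon^{-5}$ | $\alpha^3d^{5/2}H^{23/4}\epsilon^{-7/2}$ | $\alpha^3d^2H^{17/4}\epsilon^{-7/2}$ |

*Table 1. Trajectories needed for a $(\beta+\epsilon)$-optimal deterministic policy, up to constants and logarithms. To read either upper bound as a rate in $\epsilon$, the constants $(\alpha,\beta)$ are taken to be uniform over small noise levels.*

In the smooth case our bound has an extra factor $\sqrt d$, which the gain in $\epsilon$ outweighs whenever $d\le\epsilon^{-3}$. For larger $d$, one can insert Theorem 4.1 into the fixed-level bound of MMMP. Under their assumptions, this replaces $d^2\epsilon^{-5}$ by $d^2\epsilon^{-4}$.

## 6. Lower Bounds

A *learner* chooses each action as an arbitrary randomized function of everything it has observed. After $n$ trajectories it returns $\widehat\theta$. It need not use gradients or Gaussian noise.

Fix PB or AB exploration. Call an instance *$(\alpha,\epsilon)$-dominated* if:

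- it has finitely many states, $R=1$, $\gamma=1$, $T=H$, $\mu_\theta(s)=\theta\in\mathbb R^d$, and $\theta_0=0$;
- for **every** $\sigma\ge0$, $J_\sigma$ satisfies Assumption 5.1 with constants $\alpha$ and $\beta=\epsilon$.

On such instances, the accuracy $\beta+\epsilon$ of Section 5 equals $2\epsilon$.

**Theorem 6.1.** *There are universal $c,C>0$ with the following properties. Let $\alpha\ge1$, $0<\epsilon\le c$, and let $H\ge2$ be an integer.*

*(i) Let $\nu\in\{1,2\}$ and $d\ge C\log(\alpha H/\epsilon)$. Consider any learner with*
$$n\le c\,\alpha^3d^2H^{2+9/(2\nu)}\epsilon^{-2-3/\nu}.$$
*There is an $(\alpha,\epsilon)$-dominated instance in case $\nu$, with all required regularity constants at most $1$, on which $J_{\mathrm D}^*-J_{\mathrm D}(\widehat\theta)>2\epsilon$ with probability at least $9/10$.*

*(ii) Let $0<\sigma\le1$, $\sigma\sqrt d\le c\alpha$, and $d\ge C\log(\alpha H/(\sigma\epsilon))$. Consider any learner with*
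$$n\le c\,\alpha^3\sqrt d\,H^2\sigma^{-3}\epsilon^{-2}.$$
*There is an $(\alpha,\epsilon)$-dominated instance on which $J_\sigma^*-J_\sigma(\widehat\theta)>2\epsilon$ with probability at least $9/10$.*

For $d$ of logarithmic size and fixed $H$, these bounds match Theorems 5.4 and 5.5 up to logarithms. For PB exploration they also match in $H$, both at a fixed level and in the Lipschitz case.

The hard instance is a chain of about $\alpha/\rho$ overlapping balls, or *rooms*, with radius of order $\rho$. The return rises by order $\epsilon$ along the chain. Each room opens into the next in a direction that is exponentially unlikely to be guessed. The only clue is a tilt of height $\epsilon\rho/\alpha$, so at constant horizon each room costs $d^2(\alpha/(\epsilon\rho))^2$ trajectories. The walls have height of order $\epsilon$, so regularity permits $\rho\asymp\epsilon^{1/\nu}$.

Large noise could close the passages between rooms and violate WGD. To prevent this, we add coordinates that flatten the whole objective before the passages close.

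## 7. About the Weak Gradient Domination

**Why the assumption is localized.** If a bounded differentiable $J$ satisfies the WGD inequality on all of $\mathbb R^{d_\Theta}$, then every parameter is already $\beta$-optimal (Naskar et al., 2026, Theorem 3.5). No lower bound can hold under that form of the assumption. Following Masiha et al. (2026), we restrict it to the initial superlevel set. Theorem 5.3 proves that the iterates stay in this set, and Theorem 6.1 shows that the resulting class is nontrivial.

**Inherited domination.** If only $J_{\mathrm D}$ is dominated, the inheritance results of MMMP give a $\beta_\sigma$ that grows linearly in $\sigma$. Theorem 5.5(i) then calls for $\sigma=O(\epsilon)$ and reproduces their exponent $5$. The exponent $7/2$ uses domination of the noisy objective, which is the hypothesis of their main theorem.

## 8. Related Works

**Convergence rates.** Fatkhullin et al. (2023) and Cesani et al. (2026) obtain $\widetilde O(\epsilon^{-2})$ for a fixed stochastic policy class. The latter also have the factor $\alpha^3$, and prove an $\Omega(H^2\epsilon^{-2})$ lower bound. These exponents in Theorem 5.4 are therefore not new. What we need from that theorem is its dependence on $\sigma$, under the localized assumption and with unknown constants. Masiha et al. (2026) show that $\epsilon^{-3}$ is optimal when only bounded-variance gradients are available.

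**Deterministic policies.** Montenegro et al. (2025a) reach $\widetilde O(\epsilon^{-5})$ with a decreasing noise schedule. Montenegro et al. (2025b) study deployment under constraints. The quadratic bias of Gaussian smoothing, which we use for PB exploration, is classical (Nesterov and Spokoiny, 2017). The martingale argument behind our smoothness constant follows Yuan et al. (2022).

**Lower bound techniques.** Hidden paths go back to Aldous (1983) and Vavasis (1993); see also Bubeck and Mikulincer (2020). Zhang (2006) uses a clock coordinate to prevent self-intersections. Revealing an instance in stages is standard (Arjevani et al., 2023), and the factor $d^2$ comes from a hypercube argument like that of Shamir (2013). Our construction combines these ideas while preserving WGD under every Gaussian smoothing.

## 9. Conclusions

With Gaussian exploration and a dominated noisy objective, the optimal rates for learning a deterministic policy are $\epsilon^{-5}$ in Lipschitz environments and $\epsilon^{-7/2}$ in smooth ones. Both are attained without knowing the right noise level.

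A factor $\sqrt d$ still separates our upper and lower bounds, and the horizon exponent is settled only in the first row of Table 1. The lower bounds use $\beta=\epsilon$ and at least logarithmic dimension. We leave open the cases of $\beta=0$, fixed dimension, and the non-Gaussian noises allowed by MMMP.

## Appendix A. Proofs

Expanding $H^2$ gives $\sum_{t<T}\gamma^t(t+1)\le H^2$. By Cauchy–Schwarz, $\sum_{t<T}\gamma^t\sqrt{t+1}\le H^{3/2}$. We also use two published inequalities.

*Gaussian concentration* (Boucheron et al., 2013, Chapter 5). If $\ell$ is $L$-Lipschitz, then $\log\mathbb Ee^{\ell(Z)}\le\mathbb E\ell(Z)+L^2/2$. Consequently, $\Pr(\|Z\|>3\sqrt d)\le e^{-2d}$ in dimension at most $d$.

*Burkholder's inequality* (Burkholder, 1988, followed by Minkowski's inequality). For $q\ge2$ and martingale differences $Y_i$ in a Euclidean space,
$$\Big\|\sum_iY_i\Big\|_{L^q}\le q\Big(\sum_i\|Y_i\|_{L^q}^2\Big)^{1/2}.\tag{2}$$

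### A.1 Proofs from Section 4

**Lemma A.1.** *Consider two Markov reward processes with the same initial law and rewards bounded by $R$. Suppose their mean rewards differ by at most $\eta_r$ and their log transition densities by at most $\eta$, pointwise. Then their expected returns differ by at most $H\eta_r+RH^{3/2}\eta$.*

*Proof.* Let $X\in[-\eta,\eta]$ be the log-likelihood ratio of one transition, drawn from the first process. Hoeffding's lemma gives $1=\mathbb Ee^{-X}\le e^{-\mathbb EX+\eta^2/2}$. Each transition therefore contributes at most $\eta^2/2$ to the KL divergence.

By the chain rule and Pinsker's inequality, the laws of $s_t$ are within $\eta\sqrt t/2$ in total variation. The expected rewards at time $t$ thus differ by at most $\eta_r+R\eta\sqrt t$. Sum with weights $\gamma^t$. ∎

*Proof of Theorem 4.1.*

**PB, $\nu=1$.** By Lemma A.1, $J_{\mathrm D}$ is Lipschitz with constant $\Lambda=L_\mu(HL_r+RH^{3/2}L_p)$. The claim follows from $\mathbb E\|Z\|\le\sqrt d$.

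**PB, $\nu=2$.** Let primes denote derivatives in a unit direction of $\theta$. Put $\ell_k=\log p(s_{k+1}|s_k,\mu_\theta(s_k))$ and $r_t=r(s_t,\mu_\theta(s_t))$. Then
$$|\ell_k'|\le L_pL_\mu,\qquad|\ell_k''|\le L_{2,p}L_\mu^2+L_pL_{2,\mu},$$
and the analogous bounds hold for $r_t'$ and $r_t''$.

The score $U_t=\sum_{k<t}\ell_k'$ is a martingale, so $\mathbb EU_t^2=O(t)$. Also $|U_t'|=O(t)$. The bounded derivatives allow differentiation under the integral, which gives
$$J_{\mathrm D}''=\sum_{t<T}\gamma^t\,\mathbb E\big[r_t(U_t^2+U_t')+2r_t'U_t+r_t''\big]=O(H^2).$$
Taylor's formula and $\mathbb EZ=0$ yield $b(\sigma)=O(H^2\sigma^2d)$.

**AB.** Put $a=\mu_\theta(s)$. With noise, the states form a Markov chain with density $\mathbb E\,p(s'|s,a+\sigma Z)$ and mean reward $\mathbb E\,r(s,a+\sigma Z)$. The log-ratio of this density to $p(s'|s,a)$ is $\log\mathbb Ee^{\ell(Z)}$, where
$$\ell(z)=\log p(s'|s,a+\sigma z)-\log p(s'|s,a).$$
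By Jensen's inequality and Gaussian concentration, this log-ratio lies between $\mathbb E\ell$ and $\mathbb E\ell+\sigma^2L_p^2/2$.

For $\nu=2$, Taylor's formula gives $|\mathbb E\ell|\le L_{2,p}\sigma^2d/2$. Apply Lemma A.1 with $\eta=(L_{2,p}+L_p^2)\sigma^2d/2$ and $\eta_r=L_{2,r}\sigma^2d/2$.

For $\nu=1$ and $\sigma L_p\le2$, apply it with $\eta=2L_p\sigma\sqrt d$ and $\eta_r=L_r\sigma\sqrt d$. If $\sigma L_p>2$, then $b(\sigma)\le2RH\le RHL_p\sigma$. ∎

### A.2 Proofs from Section 5

*Proof of Theorem 5.3.* Assumption 5.2 implies that $\|\nabla J\|\le V$ and that $\nabla J$ is $W$-Lipschitz.

**Accuracy of the tests.** Run the algorithm without a budget, and condition on the start of an epoch. At its $k$-th test, $v-\nabla J(\theta)$ is a sum of martingale differences, which we set to zero once the epoch has ended. Of these, $BK^2$ have $L^q$ norm at most $2V/(BK^2)$. At most $BK^2$ others have $L^q$ norm at most $2g/(BK)$. Since $V=Kg$, inequality (2) gives
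$$\|v-\nabla J(\theta)\|_{L^q}\le q\sqrt{8g^2/B}=g/\sqrt8 .$$
By Markov's inequality, the error exceeds $g$ with probability at most $e^{-q}$.

A test made within the budget has epoch number and index at most $n$. Hence, with probability at least $1-n^2e^{-q}\ge1-\delta$, every such test has error at most its threshold. We work on this event.

**Progress.** A step requires $\|v\|\ge3g$, so $\langle\nabla J(\theta),v/\|v\|\rangle\ge2g$. It increases $J$ by at least $2g^2/W-g^2/(2W)\ge g^2/W$. In particular, Assumption 5.1 applies at every iterate.

Let $\varepsilon=J^*-\beta-J(\widehat\theta)$, and suppose $\varepsilon>0$. When a threshold $g$ is first used, $\|\nabla J(\theta)\|\le8g$. This is clear for $g=V$, and otherwise follows from the test that halved $2g$. At that moment,
$$\varepsilon\le J^*-\beta-J(\theta)\le8\alpha g.$$

**Counting trajectories.** Every epoch at threshold $g$, except the last one started, gains at least $Kg^2/W=Vg/W$. So at most $1+8\alpha W/V$ epochs start at this threshold. Each requests at most $2BV^2/g^2$ trajectories.

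The thresholds decrease geometrically and are at least $\varepsilon/(8\alpha)$. The algorithm stops only when its requests exceed $n$, so
$$n\le\Big(1+\frac{8\alpha W}V\Big)\,2BV^2\cdot\frac43\Big(\frac{8\alpha}\varepsilon\Big)^2\le\frac{300^2q^2\alpha^2V(V+\alpha W)}{\varepsilon^2}.\qquad∎$$

*Proof of Theorem 5.4.* Let $\Sigma_t$ be the gradient in $\theta$ of the log-density of everything sampled up to action $a_t$. Let $\nabla\Sigma_t$ be the Hessian of that log-density. Define
$$G=\sum_{t<T}\gamma^tr(s_t,a_t)\Sigma_t,\qquad\widehat\nabla^2=\sum_{t<T}\gamma^tr(s_t,a_t)\big(\Sigma_t\Sigma_t^\top+\nabla\Sigma_t\big).$$
Differentiating the Gaussian densities shows that these have means $\nabla J_\sigma$ and $\nabla^2J_\sigma$. Set $D(\theta,\theta')=\widehat\nabla^2\,(\theta'-\theta)$, with the trajectory drawn at a uniform point of the segment $[\theta,\theta']$. Its mean is $\nabla J_\sigma(\theta')-\nabla J_\sigma(\theta)$.

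We use $\|Z\|_{L^q}\le\sqrt{qd}$ and $\|\langle Z,u\rangle\|_{L^q}\le\sqrt q$ for unit vectors $u$.

**PB.** Here $\Sigma_t=Z/\sigma$ and $\nabla\Sigma_t=-I/\sigma^2$. By Hölder's inequality, we can take
$$V=\sqrt q\,RH\sqrt d/\sigma,\qquad W=3qRH\sqrt d/\sigma^2.$$

**AB.** Let $X_k$ be the Jacobian of $\mu_\theta(s_k)$. Then
$$\Sigma_t=\frac1\sigma\sum_{k\le t}X_k^\top Z_k,\qquad(\nabla\Sigma_t)u=\sum_{k\le t}\Big(\frac{(\partial_uX_k)^\top Z_k}\sigma-\frac{X_k^\top X_ku}{\sigma^2}\Big).$$
By (2), $\|\Sigma_t\|_{L^{2q}}\le(2q)^{3/2}L_\mu\sqrt{(t+1)d}/\sigma$. The same bound without $\sqrt d$ holds for $\langle\Sigma_t,u\rangle$. Moreover,
$$\|(\nabla\Sigma_t)u\|_{L^q}\le(t+1)\big(L_{2,\mu}\sqrt{qd}/\sigma+L_\mu^2/\sigma^2\big).$$
Summing over $t$ and using $\sigma\le1$, we can take
$$V=3q^{3/2}RL_\mu H^{3/2}\sqrt d/\sigma,\qquad W=9q^3R(L_\mu^2+L_{2,\mu})H^2\sqrt d/\sigma^2.$$

In both cases $\alpha^2V(V+\alpha W)=\widetilde O(H^\kappa d(1+\alpha/\sigma)^3)$. Apply Theorem 5.3. ∎

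*Proof of Theorem 5.5.* With probability at least $1-\delta/2$, the guarantee of Theorem 5.3 holds at every level of $\mathcal G$ that satisfies Assumption 5.1. By Hoeffding's inequality, with probability at least $1-\delta/2$, every evaluation has error at most $RH\sqrt{2\log(4|\mathcal G|/\delta)/n'}$.

The selected policy loses at most twice this amount against any candidate. Together with (1) and the values of $V,W$ above, this proves (i).

For (ii), we have $2b(\sigma_\epsilon)\le\epsilon/2$ and $\sigma_\epsilon^{-1}\le2\sqrt d\,(4\Lambda/\epsilon)^{1/\nu}$. The stated budget ensures that $\sigma_\epsilon\in\mathcal G$ and that the last term in (i) is at most $\epsilon/2$. ∎

### A.3 Proofs from Section 6

We construct a function at unit scale, prove that its smoothings are dominated and that it is hard to maximize, and then embed it in an MDP.

**The construction.** Let $\psi(t)=6t^5-15t^4+10t^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. It is $C^2$, with $\psi(1/2)=1/2$, $0\le\psi'\le2$, and $|\psi''|\le6$. Also $\psi'\ge0.24$ wherever $0.01\le\psi\le0.99$.

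Write $\theta=(z,x,y)\in\mathbb R\times\mathbb R^m\times\mathbb R^{m'}$, where $m=\lfloor(d-1)/2\rfloor$ and $m'=d-1-m$. Fix an integer $M\ge100$ and unit vectors $w_1,w_2,\ldots\in\{\pm m^{-1/2}\}^m$. Set
$$x_i=\sum_{1\le j\le i}w_j,\qquad\bar x_i=\frac{x_i+x_{i+1}}2,\qquad\phi(x)=\psi(8-10\|x\|),$$
with $x_i=0$ for $i\le0$. Thus $\phi=1$ for $\|x\|\le0.7$, and $\phi=0$ for $\|x\|\ge0.8$.

For $z=i+t$ with $i\in\mathbb Z$ and $t\in[0,1)$, define
$$\xi(z)=\bar x_{i-1}+\psi(2t)(\bar x_i-\bar x_{i-1}),$$
$$\chi(z,x)=\big(1-\psi(2t-1)\big)\phi(x-x_i)+\psi(2t-1)\,\phi(x-x_{i+1}).$$
Both maps are $C^2$, with $\|\xi'\|\le4$ and $\|\xi''\|\le24$.

Room $j$ is *active* at $z$ if $\phi(x-x_j)$ has a positive coefficient in $\chi$. At most two rooms are active. Room $i+1$ is active only for $t>1/2$, where $\xi(z)=\bar x_i$. Hence every active room satisfies
$$\|\xi(z)-x_j\|\le1/2.\tag{3}$$
Put $\Delta=x-\xi(z)$. By (3), $\chi=1$ when $\|\Delta\|\le0.2$, and $\chi=0$ when $\|\Delta\|\ge1.3$.

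Finally, with $\tau=10^{-8}$, let
$$S(z)=1+\psi\Big(\frac12+\frac z{2M}\Big),\qquad h=\chi\cdot\Big(S-\frac{\|\Delta\|^2}M\Big),\qquad f(z,x,y)=h(z,x)\,e^{-\|y\|^2/(2\tau)}.$$
The second factor of $h$ is positive on the support of $\chi$. Both $h$ and $f$ take values in $[0,2]$ and attain $2$. Their gradients and Hessians are bounded by a universal constant $C_0\ge2$. Since $S(0)=3/2$ and $0\le S'\le1/M$,
$$f(z,x,y)>7/4\quad\Longrightarrow\quad z>M/4\ \text{ and }\ \chi(z,x)>0.\tag{4}$$
Write $f_\sigma(\theta)=\mathbb Ef(\theta+\sigma Z)$, and define $h_\sigma$ in the same way.

**Lemma A.2 (Domination at all levels).** *Let $d\ge C\log M$. For every choice of $(w_i)$, every $\sigma\ge0$, and every $\theta$ with $f_\sigma(\theta)\ge f_\sigma(0)$,*
$$f_\sigma^*-f_\sigma(\theta)\le300M\|\nabla f_\sigma(\theta)\|+1/10.$$

*Proof.* Gaussian smoothing factorizes as $f_\sigma=A\,h_\sigma(z,x)\,k(y)$, where
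$$A=(1+\sigma^2/\tau)^{-m'/2},\qquad k(y)=e^{-\|y\|^2/(2(\tau+\sigma^2))}.$$
Suppose first that $\sigma>1/(300\sqrt d)$. Bernoulli's inequality and $m'\ge d/3$ give $1/A\ge m'\sigma^2/(2\tau)\ge100$. Then $0\le f_\sigma\le0.02$, and the claim holds.

Now let $\sigma\le1/(300\sqrt d)$. Fix $(z,x)$, and let tildes denote quantities at $(\tilde z,\tilde x)=(z,x)+\sigma Z$. Let $\mathcal E$ be the event $\sigma\|Z\|\le0.01$. Its complement has probability $\zeta\le e^{-2d}\le10^{-4}/(C_0M)$, for $C$ large enough. On $\mathcal E$ we have $\|\tilde\Delta-\Delta\|\le0.05$. We claim that
$$1.49\le h_\sigma(z,x)\le1.95\quad\Longrightarrow\quad\|\nabla h_\sigma(z,x)\|\ge\frac1{200M}.\tag{5}$$

*Case 1: $\|\Delta\|\ge0.1$.* Take $v=(0,-\Delta/\|\Delta\|)$ and work on $\mathcal E$. Suppose room $j$ is active at $\tilde z$ and $\nabla\phi(u)\ne0$, where $u=\tilde x-x_j$. Then $\|u\|\ge0.7$, and (3) gives
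$$\langle u,\Delta\rangle\ge\|u\|(0.7-0.5-0.05)>0.$$
Since $\nabla\phi(u)$ is a negative multiple of $u$, it follows that $\partial_v\chi(\tilde z,\tilde x)\ge0$.

The second factor of $h$ has directional derivative $2\langle\tilde\Delta,\Delta\rangle/(M\|\Delta\|)\ge0.1/M$. Therefore $\partial_vh\ge0.1\chi/M\ge h/(20M)$ at $(\tilde z,\tilde x)$. Taking expectations gives
$$\partial_vh_\sigma\ge\frac{h_\sigma-2\zeta}{20M}-C_0\zeta,$$
which implies (5).

*Case 2: $\|\Delta\|<0.1$.* On $\mathcal E$ we have $\|\tilde\Delta\|<0.15$, so $\chi=1$ near $(\tilde z,\tilde x)$. Hence
$$|h_\sigma(z,x)-S(z)|\le(0.01+0.15^2)/M+2\zeta\le0.01.\tag{6}$$
Under the hypothesis of (5), $S(\tilde z)\in[1.47,1.97]$ on $\mathcal E$, so $S'(\tilde z)\ge0.12/M$. Take $v=(1,\xi'(z))$, which has norm at most $5$. On $\mathcal E$,
$$\partial_vh(\tilde z,\tilde x)=S'(\tilde z)-\frac2M\big\langle\tilde\Delta,\xi'(z)-\xi'(\tilde z)\big\rangle\ge\frac{0.12-2(0.15)(0.24)}M\ge\frac{0.04}M.$$
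Thus $\|\nabla h_\sigma\|\ge0.008(1-\zeta)/M-C_0\zeta$, which again implies (5).

*Conclusion.* Since $\xi(0)=0$, inequality (6) gives $h_\sigma(0)\ge1.49$. If $f_\sigma(\theta)\ge f_\sigma(0)$, then $h_\sigma k\ge1.49$, so $h_\sigma\ge1.49$ and $k\ge0.74$. The gap $f_\sigma^*-f_\sigma(\theta)$ is at most $A(2-h_\sigma k)\le A$. There are three possibilities.

- If $h_\sigma\le1.95$, then (5) gives $\|\nabla f_\sigma\|\ge0.74A/(200M)\ge A/(300M)$.
- If $k\le0.98$, then $\|\nabla k\|=k\sqrt{2\log(1/k)/(\tau+\sigma^2)}\ge0.1$, so $\|\nabla f_\sigma\|\ge0.1A$.
- Otherwise the gap is at most $2-1.95\cdot0.98<1/10$. ∎

**Lemma A.3 (Query lower bound).** *Let $P:[0,2]\to[1/2,3/4]$ be $\lambda$-Lipschitz, with $0<\lambda\le1$, and let $d\ge C\log(M/\lambda)$. A query at $\theta$ returns a fresh Bernoulli variable with mean $P(f(\theta))$. For every algorithm making at most $c\,d^2M^3/\lambda^2$ queries, there is a choice of $(w_i)$ such that its output satisfies $\Pr(f(\widehat\theta)>7/4)\le1/10$.*

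*Proof.* Draw the $w_i$ independently and uniformly. Put
$$N=\lfloor10^{-4}m^2M^2/\lambda^2\rfloor,\qquad M'=\lfloor M/4\rfloor\ge25.$$
Count the output as a final query. For suitable $c,C$, there are at most $NM'/4$ queries in total, $m\ge100$, and $NM\le e^{m/12}$. For the analysis, let the algorithm repeat its final query forever.

A query $(z,x,y)$ *touches* room $j$ if $j$ is active at $z$ and $\|x-x_j\|<0.8$. For a fixed vector $u$, the inequality $\|u-w_j\|<0.8$ forces $u\ne0$ and
$$\Big\langle\frac u{\|u\|},w_j\Big\rangle>\frac{\|u\|^2+0.36}{2\|u\|}\ge0.6.$$
Hoeffding's inequality therefore gives
$$\Pr(\|u-w_j\|<0.8)\le e^{-0.18m}\le e^{-m/6}.\tag{7}$$

**An auxiliary game.** Let $f^{(i)}$ be $f$ with the terms $\phi(x-x_j)$, $j>i$, deleted from $\chi$. It vanishes for $z\ge i+1$ and depends only on $w_1,\dots,w_{i+1}$. The vector $w_{i+1}$ enters only through $\|\Delta\|^2/M$, for $z\in[i,i+1)$.

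The auxiliary game starts in stage $0$. A query made in stage $i$ that touches room $i+1$ opens stage $i+1$ and is answered using $f^{(i+1)}$. Any other query made in stage $i$ is answered using $f^{(i)}$.

Call a query made in stage $i$ a *jump* if it touches a room $j\ge i+2$. Generate the answers of the real and auxiliary games from the same uniform variables. The two games then agree until the first jump.

In the auxiliary game, whether a given query is made in stage $i$, and its location if so, are determined by $w_1,\dots,w_{i+1}$ and independent randomness. For each active room $j\ge i+2$, condition also on $w_1,\dots,w_{j-1}$ and apply (7) with $u=x-x_{j-1}$. Each query is thus a jump with probability at most $2e^{-m/6}$. A jump occurs within the budget with probability at most $e^{-m/12}<0.01$.

**The duration of a stage.** Call stage $i$ *short* if it ends within $N$ queries after it opens. Condition on the algorithm's seed, on $w_1,\dots,w_i$, and on the history up to the opening query, excluding its answer. The vector $w=w_{i+1}$ is still uniform.

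Suppose that $f^{(i)}$ is used for all later answers. This does not change the probability that the stage is short. Let $Y$ be the next $N$ answers, which determine the next $N$ queries. Let $\mathbb Q_w$ be the law of $Y$ given $w$.

Let $w^{(l)}$ be $w$ with coordinate $l$ flipped. The flip moves $\xi(z)$ by at most $m^{-1/2}$ along axis $l$. It therefore changes $\|\Delta\|^2$ by at most $2|\Delta_l|m^{-1/2}+m^{-1}$. Wherever the truncated $\chi$ is positive, $\|\Delta\|\le1.3$. Hence, at every query point,
$$\sum_{l=1}^m\big(f^{(i)}_w-f^{(i)}_{w^{(l)}}\big)^2\le\frac{16}{mM^2}.$$
Bernoulli laws with means $a,a'\in[1/2,3/4]$ have KL divergence at most $6(a-a')^2$. The chain rule gives
$$\sum_l\mathrm{KL}(\mathbb Q_w\|\mathbb Q_{w^{(l)}})\le\frac{96N\lambda^2}{mM^2}\le\frac m{100}.$$
Write $w[l]$ for coordinate $l$ and $w[-l]$ for the others. Independence of the coordinates and convexity of KL bound the mutual information:
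$$I(w;Y)\le\sum_lI\big(w[l];Y\,\big|\,w[-l]\big)\le\sum_l\mathbb E\,\mathrm{KL}(\mathbb Q_w\|\mathbb Q_{w^{(l)}})\le\frac m{100}.$$

If $w$ were independent of $Y$, then by (7) the stage would be short with probability at most $Ne^{-m/6}\le e^{-m/12}$. Data processing for the indicator of this event gives
$$\Pr(\text{short})\le\frac{I(w;Y)+\log2}{m/12}\le\frac12.$$

**Adding the stages.** Regard a stage that never opens as not short. Given the earlier stages, each stage is short with probability at most $1/2$. By the Azuma–Hoeffding inequality, the probability that at most $M'/4$ of the first $M'$ stages are not short is at most $e^{-M'/8}<0.05$. Outside this event, those stages cannot all be completed within $NM'/4$ queries.

By (4), an output with $f>7/4$ touches a room $j\ge M'$. Without a jump, this requires completing the first $M'$ stages. The success probability averaged over $(w_i)$ is thus below $1/10$, and so it is below $1/10$ for some fixed choice. ∎

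*Proof of Theorem 6.1.* Let $\rho\le c\alpha$ be a scale, to be chosen below. Set $M=\lfloor\alpha/(350\rho)\rfloor\ge100$.

**The MDP.** Let $F$ be the largest odd integer not exceeding $H/2$. The states are the pairs $(t,j)$ with $0\le j\le t\le F$, and the initial state is $(0,0)$. For $t<F$, action $a$ leads from $(t,j)$ to $(t+1,j+1)$ with probability $P(f(a/\rho))$, and to $(t+1,j)$ otherwise. The states $(F,j)$ are absorbing and pay $\mathbf 1\{j>F/2\}$ per step. All other rewards are zero.

If each of the $F$ trials succeeds with probability $1/2+u$, the expected return is
$$\Gamma(u)=(H-F)\Pr\big(\mathrm{Bin}(F,\tfrac12+u)>F/2\big).$$
Its derivative is
$$\Gamma'(u)=\Gamma_1(1-4u^2)^{(F-1)/2},\qquad\Gamma_1=(H-F)F\binom{F-1}{(F-1)/2}2^{1-F}\asymp H^{3/2}.$$
On $[0,1/(4\sqrt F)]$ we have $\frac78\Gamma_1\le\Gamma'\le\Gamma_1$ and $|\Gamma''|\le\Gamma_1\sqrt F$.

Put $\lambda=12\epsilon/\Gamma_1$. For $\epsilon\le c$, we have $\lambda\le1/(8\sqrt F)$. For $v\in[0,2]$, define
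$$P(v)=\tfrac12+\Gamma^{-1}\big(\Gamma(0)+10\epsilon v\big)\quad\text{(PB)},\qquad P(v)=\tfrac12+10\epsilon v/\Gamma_1\quad\text{(AB)}.$$
In both cases $P-\frac12$ takes values in $[0,1/(4\sqrt F)]$. Also $|P'|\le\lambda$ and $|P''|\le\frac87\sqrt F\lambda^2\le\lambda$. By the chain rule, for a universal $C_1\ge1$,
$$L_p\le C_1\lambda/\rho,\qquad L_{2,p}\le C_1\lambda/\rho^2.\tag{8}$$
The remaining constants are $L_r=L_{2,r}=L_{2,\mu}=0$ and $L_\mu=1$.

**Domination.** For every $\sigma\ge0$,
$$J_\sigma(\theta)=\Psi\big(f_{\sigma/\rho}(\theta/\rho)\big).$$
For PB exploration, this holds with the affine map $\Psi(v)=\Gamma(0)+10\epsilon v$. For AB exploration, $P$ is affine and the trials are independent, so it holds with $\Psi(v)=\Gamma(10\epsilon v/\Gamma_1)$.

In both cases $8.75\epsilon\le\Psi'\le10\epsilon$. Whenever $J_\sigma(\theta)\ge J_\sigma(0)$, Lemma A.2 therefore gives
$$J_\sigma^*-J_\sigma(\theta)\le\tfrac87\cdot300M\rho\,\|\nabla J_\sigma(\theta)\|+\epsilon\le\alpha\|\nabla J_\sigma(\theta)\|+\epsilon.$$
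So the instance is $(\alpha,\epsilon)$-dominated.

**Hardness.** A trajectory of any learner can be simulated with $F$ adaptive queries. Suppose that $d\ge C\log(M/\lambda)$ and
$$n\le\frac{c\,d^2M^3}{\lambda^2F}\asymp\frac{\alpha^3d^2H^2}{\rho^3\epsilon^2}.\tag{9}$$
By Lemma A.3, for some $(w_i)$ we have $f(\widehat\theta/\rho)\le7/4$ with probability at least $9/10$. On this event,
$$J_{\mathrm D}^*-J_{\mathrm D}(\widehat\theta)\ge8.75\epsilon/4>2.1\epsilon.$$

For (i), choose $\rho=(C_1\lambda)^{1/\nu}\asymp(\epsilon H^{-3/2})^{1/\nu}$. For small $\epsilon$, this is at most $\min\{1,c\alpha\}$. By (8), the constants required in case $\nu$ are at most $1$. The assumed bound on $d$ implies $d\ge C\log(M/\lambda)$ after adjusting constants, and (9) becomes the stated budget.

For (ii), choose $\rho=200C_0\sigma\sqrt d$. The hypotheses again give the required conditions on $\rho$ and $d$. Since $f$ is $C_0$-Lipschitz,
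$$b(\sigma)\le10\epsilon\,C_0\sigma\sqrt d/\rho=\epsilon/20.$$
By (1), $J_\sigma^*-J_\sigma(\widehat\theta)>2\epsilon$ on the same event. Substituting $\rho$ into (9) gives the stated budget. ∎
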